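\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\smallskip\noindent\textit{#1}\quad}

\title{Inexact Continuized Quasar-Convex Acceleration\\
via Induction over Events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the master theorem of Kuruzov, Agafonov,
Abronin, Dvinskikh, and Gasnikov on continuized acceleration for quasar-convex
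functions with a biased, noisy oracle.  The proof is an induction over oracle
calls.  Each step combines one deterministic inequality with the fact that the
unit exponential density equals its own tail.  It uses no It\^o formula,
compensated stochastic integral, or exit-time localization, and one estimate
yields both the projected and the unprojected bound.  The conclusion is
slightly stronger than the original: the integrability hypotheses on the
trajectory are dropped, and the bias constant $1+\theta$ becomes
$\sqrt{1+\theta^2}$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

We consider the problem
\[
\min_{x\in\mathbb R^d}F(x),
\]
where $F$ is smooth and quasar-convex and its gradient is observed with bias
and noise.  Such errors occur, for example, when $F$ is an average over the
nodes of a network and communication stops before consensus.
\citet{kuruzov2026} analyze an accelerated method that calls the oracle at
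Poisson times.  Their master theorem (Theorem~4.3 there) bounds the expected
gap at time $T$ by an $\mathcal O(T^{-2})$ term and explicit error integrals.
The rates of their three network methods are deduced from it.

Their proof treats the iterates as a jump process.  It computes the drift of a
potential, applies a stopped It\^o identity up to an exit time, solves a
nonlinear integral inequality, and removes the stopping.  It assumes four
integrability conditions, which a further moment lemma verifies in
applications.

We compare the potential at consecutive oracle calls instead.  Suppose that
the last call was at time $s$, and let $\psi(t)$ be the value of the potential
at time $t$ if no further call occurs.  This function is known at time $s$.  An
exact gradient step at time $t$ leaves a potential of at most
$\psi(t)-\psi'(t)$.  If the waiting time $\tau-s$ is unit exponential,
integration by parts gives
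\[
\E\bigl[\psi(\tau)-\psi'(\tau)\bigr]=\psi(s).
\]
Thus the expected potential does not increase from one call to the next.  The
full proof cuts this calculation off at time $T$ and carries the oracle error
through it.

\paragraph{Main contributions.}
\begin{enumerate}
\item Proposition~\ref{prop:sum} replaces the stochastic calculus by an
induction on nonnegative quantities.  Nothing has to be known to be finite in
advance, so no moment estimates for the trajectory are needed.
\item Theorem~\ref{thm:master} obtains both parts of the master theorem by two
substitutions in that proposition, with fewer hypotheses and a smaller bias
constant.  Corollary~\ref{cor:network} recovers the finite-mixing network
bound.
\end{enumerate}

\subsection{Related work}

\paragraph{Continuized acceleration.}
The method originates with \citet{even2021}.  \citet{wang2023} extended it to
quasar-convex functions, where it replaces the binary search of
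\citet{hinder2020}.  These continuized analyses, and the later ones of
\citet{hermant2025} and \citet{gbaguidi2026}, use stochastic calculus for jump
processes.  The algorithm, the potential, and the form of the bounds below are
those of \citet{kuruzov2026}.  Our Lemma~\ref{lem:step} is a pathwise
rearrangement of the algebra in their drift lemma, and the completion of the
square in the projected case is also theirs.

\paragraph{Exponential randomization.}
Lemma~\ref{lem:wait} is a truncated form of the classical Stein identity for
the exponential law; see \citet{ley2016} for such identities in general.
\citet[Lemma~3.1]{zhang2024} use it in nonsmooth optimization to identify the
expected change of the objective under an exponentially scaled step with its
expected linearization.  \citet{chayti2026} apply it to gradient differences.
We apply the same identity to the potential along the flow.

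\paragraph{Accumulation of errors.}
Bounds in which gradient errors add to the square root of the potential appear
in \citet{schmidt2011}.  Dividing by a growing weight to absorb a multiple of
the potential is the usual integrating-factor device, as in
\citet{robbins1971}.  \citet[Theorem~6]{hermant2025} already use nonnegativity
to avoid uniform integrability when stopping a continuized process.

\paragraph{Organization.}
Sections~\ref{sec:problem} and~\ref{sec:algorithm} recall the model and the
method.  All results are proved in Section~\ref{sec:main}.

\section{Problem statement and notation}\label{sec:problem}

\subsection{The objective}

Throughout, $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and a
global minimizer $x^\star$.  Write $\Delta(x)=F(x)-F(x^\star)$.  We assume
$\gamma$-quasar-convexity for some $\gamma\in(0,1]$:
\begin{equation}\label{eq:quasar}
\gamma\Delta(y)\leq\langle\nabla F(y),y-x^\star\rangle
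\qquad(y\in\mathbb R^d).
\end{equation}
Smoothness is used through the descent inequality, written as
\begin{equation}\label{eq:descent}
\Delta(y-g/L)\leq\Delta(y)
+\frac{\|g-\nabla F(y)\|^2-\|\nabla F(y)\|^2}{2L}
\qquad(y,g\in\mathbb R^d).
\end{equation}
Taking $g=\nabla F(y)$ gives $\|\nabla F(y)\|^2\leq2L\Delta(y)$.

\subsection{The clock and the oracle}

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the events of a Poisson
process with intensity one in a filtration $(\cF_t)$.  By the definition of
intensity,
\begin{equation}\label{eq:intensity}
\E\sum_{k\geq1}Y_{\tau_k}=\E\int_0^\infty Y_t\,dt
\qquad\text{for every predictable }Y\geq0.
\end{equation}
Given $\cF_{\tau_k}$, the waiting time $\tau_{k+1}-\tau_k$ is unit
exponential.\footnote{This is how the algorithm draws it, and it is not an
additional assumption.  For $B\in\cF_{\tau_k}$ let
$S(u)=\mathbb P(B,\ \tau_{k+1}-\tau_k>u)$.  With
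$Y_t=\one_B\one\{\tau_k<t\leq\tau_{k+1}\wedge(\tau_k+u)\}$,
identity~\eqref{eq:intensity} reads $\mathbb P(B)-S(u)=\int_0^uS$, so
$S(u)=\mathbb P(B)e^{-u}$.}
The state $(x_t,z_t)$ is adapted and right-continuous.  At an event $\tau$ the
oracle is queried at $x_{\tau-}$ and returns $g_\tau$.  The sigma-field
$\cF_{\tau-}$ contains the earlier history, the time $\tau$, and the value at
$\tau$ of every predictable process.  We abbreviate $G_t=\nabla F(x_{t-})$.

\begin{assumption}[Oracle moments]\label{ass:oracle}
For a constant $\eta\geq0$ and predictable processes $e_t\in\mathbb R^d$ and
$\bar\varsigma_t\geq0$, at every event $\tau$,
\[
\E[g_\tau\mid\cF_{\tau-}]=G_\tau+e_\tau,
\qquad
\E\bigl[\|g_\tau-G_\tau-e_\tau\|^2\mid\cF_{\tau-}\bigr]
\leq\eta\|G_\tau\|^2+\bar\varsigma_\tau^2 .
\]
\end{assumption}

\section{Algorithm design}\label{sec:algorithm}

We recall Algorithm~1 of \citet{kuruzov2026}.  Fix a horizon $T>0$, a damping
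parameter $\theta\in(0,1]$, and a starting point $x_0=z_0$.  Set
$R_0=\|x_0-x^\star\|$ and $c_t=\gamma\theta^2t/(2L)$.  From the state $(x,z)$
at time $s=\tau_k$, the second coordinate stays fixed and the first follows
the flow
\begin{equation}\label{eq:flow}
y(t)=z+(s/t)^{2/\gamma}(x-z),
\qquad\text{so that}\qquad
y'(t)=\frac{2}{\gamma t}\bigl(z-y(t)\bigr).
\end{equation}
For $s=0$ this means $y(t)\equiv x_0$.  At the next event $t=\tau_{k+1}$, with
oracle value $g$, the state becomes
\begin{equation}\label{eq:jump}
x^+=y(t)-g/L,
\qquad
z^+=\Pi_{\mathcal Q}(z-c_tg).
\end{equation}
Here $\Pi_{\mathcal Q}$ is the projection onto a closed convex set
$\mathcal Q$ containing $x_0$ and $x^\star$.  The unprojected method is the
case $\mathcal Q=\mathbb R^d$.  The output is $x_T$.

\section{Main results}\label{sec:main}

The potential is
\[
\Phi(t,x,z)=A_t\Delta(x)+\tfrac12\|z-x^\star\|^2,
\qquad
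A_t=\frac{\gamma^2\theta^2t^2}{4L},
\qquad
\Phi_t=\Phi(t,x_t,z_t).
\]
We also write
\[
a_t=\frac{A_t}L,\qquad
V_\theta=\frac{1+\theta^2}2,\qquad
\kappa=\frac{1-\theta^2}2-V_\theta\eta .
\]
The weights satisfy $A_t'=\gamma c_t$, $2A_t/(\gamma t)=c_t$, and
$c_t^2=\theta^2a_t$.

\subsection{From one event to the next}

\begin{lemma}[One waiting time]\label{lem:wait}
If $\varphi$ is absolutely continuous on $[s,T]$ and $\tau-s$ is unit
exponential, then
\[
\E\bigl[\varphi(\tau\wedge T)-\varphi'(\tau)\one\{\tau\leq T\}\bigr]
=\varphi(s).
\]
\end{lemma}

\begin{proof}
Take expectations in
$\varphi(\tau\wedge T)=\varphi(s)+\int_s^T\varphi'(t)\one\{\tau>t\}\,dt$, and
note that $\mathbb P(\tau>t)=e^{-(t-s)}$ is the density of $\tau$.  All terms
are integrable because $\varphi'\in L^1[s,T]$.
\end{proof}

\begin{lemma}[One gradient step]\label{lem:step}
Let $\psi(t)=\Phi(t,y(t),z)$ along the flow~\eqref{eq:flow}.  Fix $t>s$, and
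put $G=\nabla F(y(t))$ and $v=z-x^\star-c_tG$.  For every $\xi\in\mathbb R^d$,
the step~\eqref{eq:jump} with $g=G+\xi$ satisfies
\begin{equation}\label{eq:step}
\Phi(t,x^+,z^+)\leq\psi(t)-\psi'(t)
+a_t\Bigl(V_\theta\|\xi\|^2-\frac{1-\theta^2}2\|G\|^2\Bigr)
-c_t\langle v,\xi\rangle .
\end{equation}
\end{lemma}

\begin{proof}
Write $y=y(t)$.  Since $x^\star\in\mathcal Q$, we have
$\|z^+-x^\star\|\leq\|v-c_t\xi\|$.  Inequality~\eqref{eq:quasar},
inequality~\eqref{eq:descent}, and this bound give, in that order,
\begin{align*}
\psi'(t)&=c_t\bigl(\gamma\Delta(y)+\langle G,z-y\rangle\bigr)
 \leq c_t\langle G,z-x^\star\rangle,\\
A_t\Delta(x^+)&\leq A_t\Delta(y)+\tfrac12a_t\bigl(\|\xi\|^2-\|G\|^2\bigr),\\
\tfrac12\|z^+-x^\star\|^2&\leq\tfrac12\|z-x^\star\|^2
 -c_t\langle G,z-x^\star\rangle
 +\tfrac12\theta^2a_t\bigl(\|\xi\|^2+\|G\|^2\bigr)-c_t\langle v,\xi\rangle .
\end{align*}
Add the three lines.
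\end{proof}

Let $v_t=z_{t-}-x^\star-c_tG_t$.  By Assumption~\ref{ass:oracle}, the last two
terms of~\eqref{eq:step} at an event $\tau$ have conditional mean at most
$\rho_\tau$ given $\cF_{\tau-}$, where
\begin{equation}\label{eq:rho}
\rho_t=a_t\Bigl(V_\theta\bigl(\bar\varsigma_t^2+\|e_t\|^2\bigr)
-\kappa\|G_t\|^2\Bigr)-c_t\langle v_t,e_t\rangle .
\end{equation}
The next proposition sums these errors.  Its weight $r$ is needed only for a
biased oracle without projection; otherwise $r\equiv1$ suffices.

\begin{proposition}[Summation over events]\label{prop:sum}
Let Assumption~\ref{ass:oracle} hold.  Let $r:[0,T]\to(0,\infty)$ be
deterministic, nondecreasing, and absolutely continuous, and let
$p_t,h_t\geq0$ be predictable processes with
\begin{equation}\label{eq:split}
\rho_t+p_t\leq\frac{r_t'}{r_t}\,\Phi_{t-}+h_t\qquad(0<t\leq T).
\end{equation}
Then
\begin{equation}\label{eq:sum}
\E\Bigl[\Phi_T+\int_0^Tp_t\,dt\Bigr]
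\leq r_T\Bigl(\frac{\Phi_0}{r_0}+\int_0^T\frac{\E h_t}{r_t}\,dt\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Define the nonnegative variables
\[
X_k=\frac{\Phi_{\tau_k\wedge T}}{r_{\tau_k\wedge T}},\qquad
P_k=\frac{p_{\tau_k}}{r_{\tau_k}}\one\{\tau_k\leq T\},\qquad
H_k=\frac{h_{\tau_k}}{r_{\tau_k}}\one\{\tau_k\leq T\}.
\]

\step{Step 1: one event.}
We claim that
\begin{equation}\label{eq:one-event}
\E[X_{k+1}+P_{k+1}\mid\cF_{\tau_k}]\leq X_k+\E[H_{k+1}\mid\cF_{\tau_k}].
\end{equation}
If $\tau_k\geq T$, both sides equal $X_k$.  Otherwise let $\psi$ be the
potential along the flow started at $\tau_k$, and put $\varphi=\psi/r$ and
$\tau=\tau_{k+1}$.  On $\{\tau>T\}$ we have $X_{k+1}=\varphi(T)$.  On
$\{\tau\leq T\}$ we have $\Phi_{\tau-}=\psi(\tau)$, so Lemma~\ref{lem:step}
and~\eqref{eq:split} give
\[
\E[\Phi_\tau\mid\cF_{\tau-}]+p_\tau
\leq\psi(\tau)-\psi'(\tau)+\frac{r_\tau'}{r_\tau}\psi(\tau)+h_\tau
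=r_\tau\bigl(\varphi(\tau)-\varphi'(\tau)\bigr)+h_\tau .
\]
The derivatives exist almost surely because $\tau$ has a density.  In both
cases,
\[
\E[X_{k+1}+P_{k+1}\mid\cF_{\tau-}]
\leq\varphi(\tau\wedge T)-\varphi'(\tau)\one\{\tau\leq T\}+H_{k+1}.
\]
Given $\cF_{\tau_k}$, the function $\varphi$ is fixed and
$\varphi(\tau_k)=X_k$.  Lemma~\ref{lem:wait} now proves~\eqref{eq:one-event}.

\step{Step 2: summation.}
Taking expectations in~\eqref{eq:one-event} and inducting on $N$ gives, in
$[0,\infty]$,
\[
\E\Bigl[X_N+\sum_{k=1}^NP_k\Bigr]\leq X_0+\E\sum_{k=1}^NH_k .
\]
The bracket is nonnegative, and on $\{\tau_N>T\}$ it equals
$\Phi_T/r_T+\sum_{k\geq1}P_k$.  These events increase to an event of
probability one, so monotone convergence yields
\[
\E\Bigl[\frac{\Phi_T}{r_T}+\sum_{k\geq1}P_k\Bigr]
\leq\frac{\Phi_0}{r_0}+\E\sum_{k\geq1}H_k .
\]
Apply~\eqref{eq:intensity} to both sums, and use $r_t\leq r_T$ on the left.
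\end{proof}

\subsection{The master theorem}

\begin{theorem}[Acceleration with an inexact oracle]\label{thm:master}
Let $F$ be $L$-smooth and $\gamma$-quasar-convex, and run the method of
Section~\ref{sec:algorithm} under Assumption~\ref{ass:oracle} with
$\kappa=(1-\theta^2)/2-V_\theta\eta\geq0$.
\begin{enumerate}[(a)]
\item Suppose that $\E\|e_t\|^2\leq\bar e_t^2$ on $[0,T]$ for a deterministic
measurable $\bar e:[0,T]\to[0,\infty)$, and define
\[
\Gamma_T=\frac{2LR_0^2}{\gamma^2\theta^2T^2}
+\frac{V_\theta}{LT^2}\int_0^Tt^2\bigl(\E\bar\varsigma_t^2+\bar e_t^2\bigr)dt,
\qquad
B_T=\frac{\theta\sqrt{1+\theta^2}}{\sqrt{2L}\,T}\int_0^Tt\,\bar e_t\,dt .
\]
Then, with or without projection,
\begin{equation}\label{eq:a}
\E\Delta(x_T)+\frac{\kappa}{LT^2}\int_0^Tt^2\,\E\|\nabla F(x_t)\|^2dt
\leq\bigl(\sqrt{\Gamma_T}+B_T\bigr)^2 .
\end{equation}
For an unbiased oracle one may take $\bar e=0$, and the right side is
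$\Gamma_T$.
\item Suppose that $\kappa>0$ and
$R_{\mathcal Q}=\sup_{z\in\mathcal Q}\|z-x^\star\|<\infty$, and let
$C_{\theta,\eta}=V_\theta+\theta^4/(4\kappa)$.  Then
\begin{equation}\label{eq:b}
\E\Delta(x_T)\leq\frac{2LR_0^2}{\gamma^2\theta^2T^2}
+\frac{2R_{\mathcal Q}}{\gamma T^2}\int_0^Tt\,\E\|e_t\|\,dt
+\frac1{LT^2}\int_0^Tt^2
\bigl(C_{\theta,\eta}\E\|e_t\|^2+V_\theta\E\bar\varsigma_t^2\bigr)dt .
\end{equation}
\end{enumerate}
\end{theorem}

In both parts we verify~\eqref{eq:split} and divide~\eqref{eq:sum} by $A_T$,
using $\Phi_T\geq A_T\Delta(x_T)$ and
\[
\frac{\Phi_0}{A_T}=\frac{2LR_0^2}{\gamma^2\theta^2T^2},\qquad
\frac{a_t}{A_T}=\frac{t^2}{LT^2},\qquad
\frac{c_t}{\sqrt{A_T}}=\frac{\theta t}{\sqrt L\,T},\qquad
\frac{c_t}{A_T}=\frac{2t}{\gamma T^2}.
\]

\begin{proof}[Proof of part~(a)]
We may assume $\Gamma_T<\infty$, and then $B_T<\infty$ by Cauchy--Schwarz.
Replacing $\bar e$ by $\bar e+\delta$ and letting $\delta\downarrow0$ at the
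end, we may also assume $\bar e>0$.  Define $r>0$ by
\[
r_0^2=\Phi_0+V_\theta\int_0^Ta_t\bigl(\E\bar\varsigma_t^2+\bar e_t^2\bigr)dt,
\qquad
r_t'=\sqrt{V_\theta}\,c_t\bar e_t,
\]
so that $r_T=\sqrt{A_T}\,(\sqrt{\Gamma_T}+B_T)$.  From
$\|G_t\|^2\leq2L\Delta(x_{t-})$ and Cauchy--Schwarz,
\[
\|v_t\|\leq\|z_{t-}-x^\star\|+\theta\sqrt{2A_t\Delta(x_{t-})}
\leq2\sqrt{V_\theta\Phi_{t-}} .
\]
Consequently
\[
-c_t\langle v_t,e_t\rangle
\leq2r_t'\sqrt{\Phi_{t-}}\,\frac{\|e_t\|}{\bar e_t}
\leq\frac{r_t'}{r_t}\Phi_{t-}+r_tr_t'\frac{\|e_t\|^2}{\bar e_t^2},
\]
and~\eqref{eq:split} holds with
\[
p_t=\kappa a_t\|G_t\|^2,\qquad
h_t=V_\theta a_t\bigl(\bar\varsigma_t^2+\|e_t\|^2\bigr)
+r_tr_t'\frac{\|e_t\|^2}{\bar e_t^2}.
\]
Since $r_t\geq r_0$ and $\E\|e_t\|^2\leq\bar e_t^2$, the right side
of~\eqref{eq:sum} is at most
\[
r_T\Bigl(\frac{r_0^2}{r_0}+\int_0^Tr_t'\,dt\Bigr)=r_T^2 .
\]
Division by $A_T$ gives~\eqref{eq:a}, because $G_t=\nabla F(x_t)$ for all but
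finitely many $t\leq T$.
\end{proof}

\begin{proof}[Proof of part~(b)]
Here $z_{t-}\in\mathcal Q$, so
\[
-c_t\langle v_t,e_t\rangle
\leq c_tR_{\mathcal Q}\|e_t\|+\theta^2a_t\langle G_t,e_t\rangle
\leq c_tR_{\mathcal Q}\|e_t\|
+a_t\Bigl(\kappa\|G_t\|^2+\frac{\theta^4}{4\kappa}\|e_t\|^2\Bigr).
\]
Thus~\eqref{eq:split} holds with $r\equiv1$, $p\equiv0$, and
$h_t=c_tR_{\mathcal Q}\|e_t\|
+a_t(C_{\theta,\eta}\|e_t\|^2+V_\theta\bar\varsigma_t^2)$.
Dividing~\eqref{eq:sum} by $A_T$ gives~\eqref{eq:b}.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~\ref{thm:master} contains Theorem~4.3 of \citet{kuruzov2026}.  Their
part~(a) has the larger factor $1+\theta$ in place of $\sqrt{1+\theta^2}$.
Their part~(b) has the same constants, since
$4\kappa=2(1-\theta^2-2V_\theta\eta)$.  They also assume that the error
integrals are finite and that
\[
\E\sup_{t\leq T}\Phi_t,\qquad
\E\sup_{t\leq T}\bigl(\|x_t\|+\|z_t\|\bigr),\qquad
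\E\int_0^TA_t\|\nabla F(x_t)\|^2dt
\]
are finite.  These trajectory conditions are not all automatic.  Take
$g_\tau=G_\tau\pm\tau^{-5/4}u$ with a unit vector $u$ and independent fair
signs.  With $\bar\varsigma_t=t^{-5/4}$ and $\bar e=0$, the bound $\Gamma_T$ is
finite.  However, the first jump of $x$ has length $\tau_1^{-5/4}/L$, so
$\E\sup_{t\leq T}\|x_t\|=\infty$.
\end{remark}

\subsection{The finite-mixing network oracle}

Every application of the original theorem can use Theorem~\ref{thm:master}
instead and omit the moment verification.  We illustrate this with the
convergence bound for CQA-Net \citep[Theorem~4.8]{kuruzov2026}, repeating
their short computation of the oracle moments.

Let $F=m^{-1}\sum_{i=1}^mf_i$ with differentiable $f_i$, and set
\[
\zeta^2(y)=\frac1m\sum_{i=1}^m\|\nabla f_i(y)-\nabla F(y)\|^2,
\qquad J=\frac1m\one\one^\top .
\]
Fix an event $\tau$ and condition on $\cF_{\tau-}$.  The nodes hold the rows
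of $U+\Xi\in\mathbb R^{m\times d}$, where row $i$ of $U$ is
$\nabla f_i(x_{\tau-})$ and $\Xi$ is centered noise.  The mixing matrix $W$ is
fixed under this conditioning and satisfies
\[
WJ=JW=J,\qquad
\|W-J\|_2\leq\bar w,\qquad
\frac1m\E\bigl[\|W\Xi\|_{\mathrm F}^2\mid\cF_{\tau-}\bigr]
\leq\frac{\bar\nu\sigma^2}{b},
\]
with deterministic constants $\bar w,\bar\nu,\sigma$ and batch size $b$.  The
oracle returns one row of $W(U+\Xi)$, whose index is uniform and independent
of $\Xi$.

\begin{corollary}[Network rate]\label{cor:network}
With this oracle,
\begin{align*}
&\E\Delta(x_T)+\frac{1-\theta^2}{2LT^2}\int_0^Tt^2\,\E\|\nabla F(x_t)\|^2dt\\
&\qquad\leq\frac{2LR_0^2}{\gamma^2\theta^2T^2}
+\frac{V_\theta\bar w^2}{LT^2}\int_0^Tt^2\,\E\zeta^2(x_t)\,dt
+\frac{V_\theta\bar\nu\sigma^2T}{3Lb}.
\end{align*}
\end{corollary}

\begin{proof}
Every row of $JU$ equals $G_\tau$, and $D=U-JU$ satisfies
$\|D\|_{\mathrm F}^2=m\zeta^2(x_{\tau-})$.  Hence $g_\tau-G_\tau$ is a
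uniformly chosen row of
\[
W(U+\Xi)-JU=(W-J)D+W\Xi .
\]
The first summand is fixed and its rows sum to zero, and the second is
centered.  The oracle is therefore unbiased, with conditional variance
\[
\frac1m\|(W-J)D\|_{\mathrm F}^2
+\frac1m\E\bigl[\|W\Xi\|_{\mathrm F}^2\mid\cF_{\tau-}\bigr]
\leq\bar w^2\zeta^2(x_{\tau-})+\frac{\bar\nu\sigma^2}b .
\]
Apply Theorem~\ref{thm:master}(a) with $\eta=0$ and $\bar e=0$.
\end{proof}

\section{Conclusion}

The master theorem follows from a discrete potential argument.  A gradient
step lowers the potential by at least its rate of growth along the flow, up to
the oracle error.  An exponential waiting time makes this rate equal, in
expectation, to the growth accumulated since the previous step.  Bias is
absorbed by a deterministic weight or by the radius of the projection set.
Since the induction only adds nonnegative terms, it needs no prior control of
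the trajectory.

\end{document}
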